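# On the Connectedness of Clash-free Timetables with Random Timeslot Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search space of clash-free timetables when the conflict graph is arbitrary and each of $p$ timeslots is available for each of $n$ events independently with probability $q$. Suppose that the conflict graph has maximum average degree at most $(1-\varepsilon)p$. We show that an expected number of $O(\varepsilon^{-3}\log(np))$ available timeslots per event then suffices for *all* clash-free timetables to be connected with high probability. For fixed $\varepsilon$, polynomially many moves of single events are enough. This is a palette sparsification theorem for the whole reconfiguration graph, with no assumption on the maximum degree.

For conflict graphs of degeneracy $d$, and $qp$ at least a large multiple of $\log(np)$, we determine the worst-case threshold for connectedness under single-event moves: it is $p=(1+o(1))\min\{2,1/q\}\,d$. If moreover $qp\le\sqrt d/14$, the threshold for Kempe-exchanges is $(2+o(1))d$ as well, twice its value without availability requirements. We also extend the positive result to rooms, and we show that the subdegeneracy of Mühlenthaler and Wanka can be computed in polynomial time.

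## 1 Introduction

A university timetable places events in timeslots so that conflicting events are kept apart. Many solvers first find one feasible timetable and then improve it by local changes that preserve feasibility, such as moving a single event or performing a Kempe-exchange. Such a solver never leaves the component of the search space in which it starts. One therefore wants conditions under which there is only one component.

If every timeslot is available for every event, the clash-free timetables are the proper colorings of the conflict graph. Let $d$ be the degeneracy of this graph. The colorings are connected by Kempe-exchanges if there are at least $d+1$ timeslots [12], and by single-event moves if there are at least $d+2$ [8, 10]. Bousquet and Perarnau [4] bounded the diameter by a polynomial when the number of colors is suitably above the maximum average degree.

Availability requirements turn colorings into list colorings. Mühlenthaler and Wanka [14] introduced the *subdegeneracy* to treat this case. In essence, their criterion asks for an ordering in which each event has more available timeslots than earlier conflicting events. Thus an unavailable timeslot costs as much as a conflict. All 21 curriculum-based competition instances that they examined satisfy the degeneracy condition, but only eight could be certified once availability was included. They asked whether fewer timeslots suffice, and whether the subdegeneracy can be computed efficiently.

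Later work on list colorings has treated lists whose sizes are close to the vertex degrees [6, 9, 15]. Buys, Kang and Ozeki [5] allow shorter lists. Their theorem gives connectedness if all lists have more than $2D$ colors and each color in the list of a vertex occurs in the lists of at most $D$ of its neighbors; see [7] for diameter bounds in this setting.

For the *existence* of a timetable, typical availability requirements are far less harmful than adversarial ones. The palette sparsification theorem of Assadi, Chen and Khanna [3] states that a graph of maximum degree $\Delta$ remains colorable, with high probability, if each vertex keeps $O(\log n)$ random colors out of $\Delta+1$. Kahn and Kenney [11] found the sharp constant. Alon and Assadi [1, Remark 4.1] observed that a similar statement holds for $(1+\varepsilon)d$ colors. These theorems provide one solution and do not address connectedness. The theorem of [5] does apply to such random lists, but it needs about $2\Delta$ timeslots, and a single event in conflict with all others makes $\Delta=n-1$. Anastos and Frieze [2] study connectedness in the opposite situation, where the graph is random and all colors are available.

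We keep the conflict graph arbitrary and let each of the $p$ timeslots be available for each event independently with probability $q$. Our main result is that logarithmically many available timeslots per event keep the entire search space connected, with high probability, as soon as $p$ exceeds the maximum *average* degree by a factor $1+\varepsilon$ (Theorem 1 and Corollary 1). The difficulty is that the initial timetable may depend on the random choices, and it can block all alternatives of many events. We hold such events fixed, move the others to positions that have a short description, and show that repeating this halves the description each time.

We further determine how many timeslots are needed in terms of the degeneracy (Theorem 2). Since $(1+\varepsilon)d$ timeslots suffice both for connectedness with full availability and for existence with random availability, one might expect them to suffice here. They do not. When $qp$ is at least a large multiple of $\log(np)$, the worst-case threshold for single-event moves is asymptotically $\min\{2,1/q\}\,d$. For these moves, then, charging every unavailable timeslot as a conflict is asymptotically necessary until half of the timeslots are unavailable. Beyond that point, further unavailability costs nothing. For $qp\le\sqrt d/14$ we prove that Kempe-exchanges have the same threshold. For larger $qp$ we obtain only the upper bound for Kempe-exchanges.

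Section 2 fixes the notation and settles the complexity of the subdegeneracy. Section 3 proves the connectedness theorem in a form that also covers rooms. Section 4 applies it to timetables and constructs the matching disconnected instances.

## 2 Background

### 2.1 The Timetabling Problem

An instance consists of a set $V$ of $n\ge3$ events, a set $P$ of $p$ timeslots, a conflict graph $G$ on $V$, and a set $\alpha(v)\subseteq P$ of available timeslots for each event $v$. A *clash-free timetable* is a map $\tau:V\to P$ such that $\tau(v)\in\alpha(v)$ for all $v$ and $\tau(u)\ne\tau(v)$ for all edges $uv$. We call $\alpha$ *$q$-random* if the relations $a\in\alpha(v)$ hold independently, each with probability $q$. The graph $G$ is fixed before $\alpha$ is drawn.

We use the Chernoff bounds in the following form. If $X$ is binomial with mean $\mu\le\mu'$ and $0<\delta\le1$, then
$$\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2},\qquad \Pr[X\ge(1+\delta)\mu']\le e^{-\delta^2\mu'/3}.$$

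### 2.2 Degeneracy and Subdegeneracy

The *degeneracy* $\deg(G)$ is the least $d$ for which the vertices can be ordered so that each has at most $d$ earlier neighbors. The *maximum average degree* $\operatorname{mad}(G)$ is the largest average degree of a nonempty subgraph. Counting edges gives $\operatorname{mad}(G)\le2\deg(G)$.

Let $F\subseteq V$ be a set of fixed vertices. Call an ordering of $V$ *admissible* if every vertex outside $F$ that has an earlier neighbor outside $F$ comes after all of its neighbors in $F$. The *subdegeneracy* $\operatorname{subdeg}(F,G)$ is the least $t\ge0$ for which there is an admissible ordering in which each vertex outside $F$ has at most $t$ earlier neighbors. Its complexity was left open in [14].

**Proposition 1.** *Repeatedly delete a vertex outside $F$ whose current degree is at most $t$, and let $R_t$ be the set of vertices outside $F$ that remain. Then $\operatorname{subdeg}(F,G)\le t$ if and only if $R_t$ is independent. Hence the subdegeneracy can be computed in polynomial time.*

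*Proof.* If $R_t$ is independent, list first $R_t$, then $F$, and then the deleted vertices in reverse order of deletion. This ordering is admissible and witnesses the bound.

Otherwise, take any admissible ordering and let $v$ be the last non-isolated vertex of $G[R_t]$. All neighbors of $v$ in $R_t$ precede it. There is at least one, so all neighbors of $v$ in $F$ precede it too. Since $v$ was not deleted, these are more than $t$ vertices in total. ∎

### 2.3 The Reconfiguration Graphs

A *move* changes the timeslot of one event. A *Kempe-exchange* swaps two timeslots on one component of the subgraph induced by the events in these timeslots. The graphs $\mathcal C(G,\alpha)$ and $\mathcal K(G,\alpha)$ both have the clash-free timetables as nodes. Two nodes are adjacent in $\mathcal C(G,\alpha)$ if they differ by a move, and in $\mathcal K(G,\alpha)$ if they differ by a Kempe-exchange. A move is a Kempe-exchange on a one-vertex component, so $\mathcal C(G,\alpha)$ is a spanning subgraph of $\mathcal K(G,\alpha)$. By *connected* we mean nonempty and connected.

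The following is the list version of the standard result of [8, 10].

**Proposition 2.** *If $|\alpha(v)|\ge\deg(G)+2$ for all $v$, then $\mathcal C(G,\alpha)$ is connected.*

*Proof.* A timetable exists by greedy coloring. To connect two timetables, remove a vertex $v$ of degree at most $\deg(G)$ and connect their restrictions by induction. Before each move of a neighbor, put $v$ in an available timeslot different from the target of that move and from the current timeslots of its neighbors. At the end, move $v$ to its destination. ∎

## 3 The Connectedness of Timetables with Random Availability

To treat timeslots and rooms together, we let each event $v$ have a nonempty, finite, linearly ordered set $\Omega(v)$ of *options*. Put $N=\sum_v|\Omega(v)|$, so that $N\ge n\ge3$. Certain pairs of options of distinct events are declared *incompatible*.

A *placement* gives each event one of its options, so that the chosen options are pairwise compatible. Given sets $\alpha(v)\subseteq\Omega(v)$, a placement $\tau$ *respects* $\alpha$ if $\tau(v)\in\alpha(v)$ for all $v$. An *$\alpha$-move* takes a placement to a placement by giving one event $v$ an option in $\alpha(v)$. We allow idle moves, which repeat the current option.

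For $u\ne v$, let $w(u,v)$ be the largest fraction of $\Omega(v)$ that is incompatible with a single option of $u$. Put $w(v,v)=0$ and $w(U,v)=\sum_{u\in U}w(u,v)$. Throughout this section $0<\varepsilon<1$, and we assume that
$$\sum_{v\in U}w(U,v)\le(1-\varepsilon)|U|\quad\text{for all }U\subseteq V,\qquad w(u,v)\le\frac\varepsilon8\quad\text{for all }u,v.\tag{1}$$
For clash-free timetables, the first condition says that $\operatorname{mad}(G)\le(1-\varepsilon)p$.

**Theorem 1.** *Assume (1). Let the sets $\alpha(v)\subseteq\Omega(v)$ be random and mutually independent, and suppose that*
$$\Pr[\alpha(v)\cap S=\emptyset]\le N^{-100/\varepsilon^2}\quad\text{for all }v\text{ and all }S\subseteq\Omega(v)\text{ with }|S|\ge\tfrac\varepsilon4|\Omega(v)|.\tag{2}$$
*Then, with probability at least $1-1/N$, there is a placement $\tau^*$ respecting $\alpha$ such that every placement can be transformed into $\tau^*$ by at most $N^{70/\varepsilon^2}$ $\alpha$-moves. The moves can be found in time $N^{O(1/\varepsilon^2)}$.*

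The initial placement may depend on $\alpha$, and it need not respect $\alpha$.

The proof borrows three ideas. Ordering the events relative to a fixed set comes from [14]. Peeling off events of small degree, and letting an event look ahead at the moves of its predecessors, are used in [4]. The union bound over records of failures is in the spirit of Moser and Tardos [13].

### 3.1 Orderings with fixed events

We first show that any set $B$ of events can be held fixed, at the price of fixing $O(|B|/\varepsilon)$ further events. The numbers $s(v)$ below will bound the total number of moves caused by one move of $v$.

**Proposition 3.** *For every $B\subseteq V$ one can compute in polynomial time, without reference to $\alpha$, a set $F(B)\supseteq B$ with $|F(B)|\le4|B|/\varepsilon$, an ordering $<$ of $V\setminus F(B)$, and numbers $s(v)\ge1$ for $v\notin F(B)$, with the following properties. Here $\operatorname{Pre}(v)=F(B)\cup\{u:u<v\}$.*

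1. *$w(\operatorname{Pre}(v),v)\le1-\varepsilon/2$ for all $v\notin F(B)$.*
2. *$s(u)=1+\frac8\varepsilon\sum_{v>u}w(u,v)s(v)$ for all $u\notin F(B)$.*
3. *$\sum_{v\notin F(B)}s(v)\le N^{65/\varepsilon^2}$.*

*Proof.* Start with $U=V$ and $s(v)=1$ for all $v$, and let $\Phi$ denote the current value of $\sum_{v\in V}s(v)$. While $|U|>4|B|/\varepsilon$, perform the following step.

Call $v\in U\setminus B$ *light* if $w(U,v)\le1-\varepsilon/2$. By (1), the number of $v\in U$ with $w(U,v)>1-\varepsilon/2$ is at most
$$\frac{1-\varepsilon}{1-\varepsilon/2}\,|U|\le(1-\varepsilon/2)|U|.$$
So there are at least $\varepsilon|U|/2-|B|>\varepsilon|U|/4$ light events. Choose a light event $v$ with the least value of $s$. Then $s(v)\le4\Phi/(\varepsilon|U|)$. Add $\frac8\varepsilon w(u,v)s(v)$ to $s(u)$ for each $u\in U\setminus\{v\}$, and remove $v$ from $U$.

Let $F(B)$ be the final set $U$, and order the other events in reverse order of removal. Properties 1 and 2 hold by construction. A step that starts with $|U|=i$ increases $\Phi$ by at most $8s(v)/\varepsilon\le32\Phi/(\varepsilon^2i)$. Hence, at the end,
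$$\Phi\le n\prod_{i=1}^n\Bigl(1+\frac{32}{\varepsilon^2i}\Bigr)\le n(en)^{32/\varepsilon^2}\le N^{65/\varepsilon^2}.\qquad∎$$

We fix these objects for every $B$ by breaking ties deterministically. Note that $F(\emptyset)=\emptyset$ and $F(V)=V$.

Let $\varphi$ assign options to the events of $F(B)$. The *greedy extension* $\gamma(B,\varphi)$ goes through $V\setminus F(B)$ in order and gives each $v$ the first option in $\alpha(v)$ that is compatible with the options of $\operatorname{Pre}(v)$. It is undefined if some event has no such option.

### 3.2 Moving to the greedy extension

The following algorithm tries to plan a sequence of moves from a placement $\tau$ to $\gamma(B,\tau|_{F(B)})$.

**Algorithm 1: Sweep$(\tau,B)$.** Let $\Sigma$ be the empty sequence of moves, to be executed starting from $\tau$. For each $v\in V\setminus F(B)$ in increasing order, do the following.

1. Give each move of an event $u$ in $\Sigma$ the weight $w(u,v)$. Scan $\Sigma$ and close an interval as soon as its weight reaches $\varepsilon/8$. This cuts $\Sigma$ into intervals $I_1,\dots,I_r$, of which the last is not closed and may be empty.
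2. For $j\le r$, let $S_j$ consist of the options of $v$ that are compatible with the options held by $\operatorname{Pre}(v)$ at the start of $I_j$ and with the targets of all moves in $I_j$. Let $S_{r+1}$ consist of the options compatible with those held by $\operatorname{Pre}(v)$ at the end of $\Sigma$. We call $S_1,\dots,S_{r+1}$ the *test sets* of $v$.
3. If some test set is disjoint from $\alpha(v)$, stop and report *stuck at $v$*.
4. Otherwise let $a_j$ be the first element of $S_j\cap\alpha(v)$. For each $j\le r$, insert a move of $v$ to $a_j$ just before $I_j$. Append a move of $v$ to $a_{r+1}$.

If the sweep is never stuck, it returns $\Sigma$. Put $T=2N^{65/\varepsilon^2}$.

**Proposition 4.** *For every placement $\tau$, every $B$ and every $\alpha$, the following hold.*

1. *If the sweep is not stuck, it returns a sequence of $\alpha$-moves from $\tau$ to $\gamma(B,\tau|_{F(B)})$.*
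2. *The sequence $\Sigma$ never has more than $T$ moves. Each event $v$ has at most $2T$ test sets, each of size at least $\frac\varepsilon4|\Omega(v)|$.*
3. *Whether the sweep arrives at $v$, and the test sets of $v$ if it does, are determined by $\tau$, $B$ and the sets $\alpha(u)$ with $u\notin F(B)$ and $u<v$.*

*Proof.* For the first claim, suppose inductively that $\Sigma$ keeps the options of $\operatorname{Pre}(v)$ pairwise compatible. The option $\tau(v)$ is compatible with their initial options, and $v$ moves to $a_1$ before any of them moves. The option $a_j$ is compatible with their options from the start to the end of $I_j$, and $a_{r+1}$ is compatible with their final options. So the new sequence is valid on $\operatorname{Pre}(v)\cup\{v\}$. Moreover, $a_{r+1}$ is exactly the option that the greedy extension chooses.

For the second claim, let $m(v)$ be the number of moves of $v$ in $\Sigma$ at some stage, with $m(v)=0$ if no moves of $v$ have been inserted. Each closed interval has weight at least $\varepsilon/8$, so
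$$m(v)\le2+\frac8\varepsilon\sum_{u<v}w(u,v)m(u).$$
Multiply by $s(v)$ and sum over $v\notin F(B)$. By Proposition 3(2),
$$\sum_vs(v)m(v)\le2\sum_vs(v)+\sum_u(s(u)-1)m(u).$$
Thus $\sum_vm(v)\le2\sum_vs(v)\le T$. An event therefore has at most $T+2\le2T$ test sets. By (1), each interval has weight at most $\varepsilon/4$. By Proposition 3(1), a test set of $v$ then omits at most a fraction $1-\varepsilon/2+\varepsilon/4$ of $\Omega(v)$.

The third claim holds because these are the only sets $\alpha(u)$ that the algorithm reads before step 3 for $v$. ∎

### 3.3 Releasing the fixed events

If $\tau$ were independent of $\alpha$, then Sweep$(\tau,\emptyset)$ would succeed with high probability. However, there are far too many placements for a union bound. We therefore let the algorithm respond to failures.

**Algorithm 2: Release$(\tau)$.** Start with $B=\emptyset$. While Sweep$(\tau,B)$ is stuck at some event $x$, add $x$ to $B$. When a sweep succeeds, execute its moves.

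All attempts start from the same placement $\tau$, since stuck sweeps are not executed. The events added to $B$ are distinct, because a sweep is never stuck at an event of $F(B)\supseteq B$. In particular, the algorithm terminates.

The *rank* of a placement $\tau$ is the least size of a set $A$ with $\tau=\gamma(A,\tau|_{F(A)})$. Taking $A=V$ shows that the rank is at most $n$. There is at most one placement of rank $0$, and it respects $\alpha$. By Proposition 4(1), if Release is stuck exactly $j$ times, then it produces a placement of rank at most $j$.

**Proposition 5.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-1/N$. For every $k\ge1$ and every placement $\tau$ of rank at most $2k$, Release$(\tau)$ is stuck fewer than $k$ times.*

*Proof.* A *record* of length $k$ consists of a set $A$ with $|A|\le2k$, an assignment $\varphi$ of options to $F(A)$, distinct events $x_1,\dots,x_k$, and options $b_j\in\Omega(x_j)$. Since $|F(A)|\le8k/\varepsilon$, the number of records of length $k$ is at most
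$$(n+1)^{2k}\,N^{8k/\varepsilon}\,N^k\le N^{13k/\varepsilon}.$$
A record *occurs* if $\tau=\gamma(A,\varphi)$ is a placement, $\tau(x_j)=b_j$ for all $j$, and the first $k$ sweeps of Release$(\tau)$ are stuck at $x_1,\dots,x_k$, in this order. If the assertion fails, then some record occurs.

Fix a record and condition on all sets $\alpha(v)$ with $v\notin\{x_1,\dots,x_k\}$. Define $\hat\tau$ in the same way as $\gamma(A,\varphi)$, except that each $x_j\notin F(A)$ receives $b_j$ without consulting $\alpha(x_j)$. Under our conditioning, $\hat\tau$ is deterministic. If the record occurs, induction along the ordering shows that $\hat\tau=\tau$. We may therefore assume that $\hat\tau$ is defined and is a placement. It suffices to bound the probability that all of the following hold:
$$E_j:\quad\text{Sweep}(\hat\tau,\{x_1,\dots,x_{j-1}\})\text{ is stuck at }x_j\qquad(1\le j\le k).$$

The sweep in $E_j$ holds $x_1,\dots,x_{j-1}$ fixed and never reads their availabilities. Thus $E_j$ is determined by $\alpha(x_j),\dots,\alpha(x_k)$.

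Now reveal the availabilities in *reverse* order, starting with $\alpha(x_k)$. Just before $\alpha(x_j)$ is revealed, $E_{j+1},\dots,E_k$ are decided. By Proposition 4(3), it is also decided whether the sweep in $E_j$ arrives at $x_j$, and with which test sets. By independence, Proposition 4(2) and (2), the conditional probability of $E_j$ is at most
$$2T\,N^{-100/\varepsilon^2}=4N^{-35/\varepsilon^2}.$$
So the record occurs with probability at most $(4N^{-35/\varepsilon^2})^k$. The probability that any record occurs is at most
$$\sum_{k\ge1}\bigl(4N^{13/\varepsilon-35/\varepsilon^2}\bigr)^k\le\sum_{k\ge1}\bigl(4N^{-22}\bigr)^k\le\frac1N.\qquad∎$$

*Proof of Theorem 1.* Assume the conclusion of Proposition 5. Release then takes a placement of rank $b\ge1$ to one of rank at most $\lceil b/2\rceil-1<b/2$, and it takes a placement of rank $0$ to itself. Hence $\lfloor\log_2n\rfloor+1$ applications take any placement to the unique placement $\tau^*$ of rank $0$.

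Some placement exists: choose compatible options from the sets $\Omega(v)$ one at a time, using Proposition 3(1) with $B=\emptyset$. Therefore $\tau^*$ exists. The number of moves is at most $NT\le N^{70/\varepsilon^2}$. Each application of Release performs at most $n+1$ sweeps, and each sweep takes time polynomial in $N$ and $T$. ∎

## 4 Results

### 4.1 Connected search spaces

We first apply Theorem 1 to clash-free timetables.

**Corollary 1.** *Let $0<\varepsilon<1$ and $\operatorname{mad}(G)\le(1-\varepsilon)p$, and let $\alpha$ be $q$-random with*
$$qp\ge400\,\varepsilon^{-3}\ln(np).$$
*With probability at least $1-1/(np)$, the graphs $\mathcal C(G,\alpha)$ and $\mathcal K(G,\alpha)$ are connected and have diameter at most $2(np)^{70/\varepsilon^2}$, and the same is true for every $\alpha'$ obtained by enlarging the sets $\alpha(v)$ within $P$.*

*Proof.* Take $\Omega(v)=P$, so that $N=np$. Then $w(u,v)$ is $1/p$ for conflicting events and $0$ otherwise. Since $p\ge qp\ge8/\varepsilon$, condition (1) holds. Condition (2) follows from $(1-q)^{\varepsilon p/4}\le e^{-\varepsilon qp/4}$. A sequence of $\alpha$-moves that starts at a timetable respecting $\alpha'$ stays within $\mathcal C(G,\alpha')$. So any two such timetables are joined through $\tau^*$. ∎

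The factor $\ln n$ cannot be avoided. If $q\le1/2$ and $qp\le\frac14\ln n$, then each event has no available timeslot with probability at least $n^{-1/2}$, and with high probability there is no timetable at all.

Theorem 1 also covers overlap-freeness and room availability, which [14] left for future work. Let $R$ be a set of rooms. A *feasible timetable* gives each event an available timeslot and an available room, so that conflicting events have different timeslots and no two events share both timeslot and room.

**Corollary 2.** *Let $0<\varepsilon<1$ and $N=np|R|$, and suppose that*
$$\frac{\operatorname{mad}(G)}p+\frac n{p|R|}\le1-\varepsilon.$$
*For each event, let each timeslot be available with probability $q$ and each room with probability $q'$, all independently. Suppose that $qp\ge1000\varepsilon^{-3}\ln N$, and that either $q'=1$ or $q'|R|\ge1000\varepsilon^{-3}\ln N$. Then, with probability at least $1-1/N$, feasible timetables exist and any two are connected through feasible timetables by reassigning one event at a time.*

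*Proof.* Take $\Omega(v)=P\times R$. Then $w(u,v)$ is $1/p$ for conflicting events and $1/(p|R|)$ for other distinct events, so (1) holds. Let $S\subseteq P\times R$ have density at least $\varepsilon/4$. At least $\varepsilon p/8$ timeslots occur in $S$ with at least $\varepsilon|R|/8$ rooms each. If $\alpha(v)$ misses $S$, then either none of these timeslots is available, or all the rooms that go with the first available one are unavailable. This has probability at most $2N^{-125/\varepsilon^2}$, which gives (2). ∎

### 4.2 The threshold in terms of the degeneracy

**Theorem 2.** *For every $0<\varepsilon<1$ there is a constant $C$ such that the following hold for all integers $p>d\ge C$, all $0<q\le1$, and $q$-random $\alpha$.*

1. *Let $p\ge(1+\varepsilon)\min\{2,1/q\}\,d$. If $\deg(G)\le d$ and $qp\ge C\ln(np)$, then $\mathcal C(G,\alpha)$ and $\mathcal K(G,\alpha)$ are connected with probability at least $1-1/(np)$.*
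2. *Let $p\le(1-\varepsilon)\min\{2,1/q\}\,d$ and $qp\ge C\ln d$. There is a graph $G$ with $\deg(G)\le d$ and at most $Cd^2$ vertices such that, with probability at least $1-1/d$, the graph $\mathcal C(G,\alpha)$ has two distinct isolated nodes.*
3. *If in part 2 also $qp\le\sqrt d/14$, then its conclusion holds for $\mathcal K(G,\alpha)$.*

Table 1 summarizes these bounds.

| availability | a timetable exists | connected by moves | connected by Kempe-exchanges |
|---|---|---|---|
| $q=1$ | $d$ | $d$ | $d$ |
| $1/2\le q<1$ | $d$ | $d/q$ | at most $d/q$ |
| $q<1/2$ and $qp>\sqrt d/14$ | $d$ | $2d$ | at most $2d$ |
| $qp\le\sqrt d/14$ | $d$ | $2d$ | $2d$ |

*Table 1: The number of timeslots needed in the worst case over conflict graphs of large degeneracy $d$, up to a factor $1\pm\varepsilon$, when $qp\ge C\ln(np)$. The first row [8, 10, 12] and the existence column [1] were known.*

For the disconnected instances we need a robust version of a standard fact about random bipartite graphs.

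**Proposition 6.** *Let $d\ge3$, and let $J$ be a bipartite graph with two sides of size $m\le d$ and minimum degree at least $3m/4$. Keep each edge independently with probability $q$, where $qm\ge250\ln d$. With probability at least $1-d^{-4}$, the kept graph has a perfect matching even after the deletion of any set of edges of maximum degree at most $20$.*

*Proof.* Suppose that some deletion leaves no perfect matching. By Hall's theorem, there are sets $A$ and $A'$ on opposite sides with $|A|+|A'|=m+1$ and no remaining edge between them. Say $x=|A|\le|A'|$. In $J$, each vertex of $A$ has at least $3m/4-(x-1)\ge m/4$ neighbors in $A'$. But at most $20x\le qxm/8$ edges between $A$ and $A'$ were kept.

For a given pair $A,A'$, this has probability at most $e^{-qxm/32}\le d^{-7x}$. There are at most $2d^{2x}$ pairs for each $x$, and $\sum_{x\ge1}2d^{-5x}\le d^{-4}$. ∎

*Proof of Theorem 2.* We take $C$, and hence $d$, sufficiently large in terms of $\varepsilon$. Implicit constants depend only on $\varepsilon$.

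**Part 1.** If $q\le1/2$, then $\operatorname{mad}(G)\le2d\le(1-\varepsilon/2)p$, and Corollary 1 applies with $\varepsilon/2$. If $q>1/2$, then $d\le(1-\varepsilon/2)qp$. By the Chernoff bound, with probability at least $1-1/(np)$ every event has at least $(1-\varepsilon/4)qp\ge d+2$ available timeslots. Then Proposition 2 applies.

**The graph for parts 2 and 3.** The graph will be a long band of cliques, in which an event can have about $2d$ neighbors although only $d$ of them precede it. The two ends of the band are held in place by further events, called guards. The guards in turn are held in place by the interior of the band.

Let $k=2r+1$ be the least odd integer with $k\ge8/\varepsilon$, and put $\theta=(1-\varepsilon/2)d/p$. The assumptions give
$$\tfrac12\le\theta\le1-\tfrac\varepsilon2,\qquad(1+\tfrac\varepsilon2)\,q\le\theta.\tag{3}$$
Partition $P$ into blocks $P_0,\dots,P_{k-1}$ whose sizes differ by at most one. Block indices are read modulo $k$.

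The *band* consists of disjoint cliques $X_0,\dots,X_{M-1}$, where $|X_i|=|P_i|$ and $M=k\,(2(k-1)p+2)$. We join $X_i$ completely to $X_j$ whenever $0<|i-j|\le r$. The band is divided into *segments* of $k$ consecutive cliques. The first and the last segment are *outer*, and the other $2(k-1)p$ segments are *inner*.

For each $X_i$ in an outer segment and each block $P_j\ne P_i$, add a set $Z_{i,j}$ of $|P_j|$ *guards* and join it completely to $X_i$. There are $2(k-1)p$ guards, and no two are adjacent. Assign to each guard $z$ an inner segment of its own. In each clique $X_i$ of that segment, choose a subset $Y_i$ of size $\lceil\theta|X_i|\rceil$ and join $z$ to $Y_i$.

This graph has $O(d^2)$ vertices. List the band from left to right, followed by the guards. A band event then has at most
$$(r+1)\lceil p/k\rceil\le(1+1/k)(1-\varepsilon)d+k\le d$$
earlier neighbors. A guard has degree at most
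$$\theta p+k+\lceil p/k\rceil\le(1-\varepsilon/4)d+k+1\le d.$$
Hence $\deg(G)\le d$.

**Part 2.** By (3) and the Chernoff bound, with probability $1-e^{-\Omega(d)}$ we have $|\alpha(z)\cap P_j|\le\theta|P_j|$ for all guards $z$ and all $j$. Assume that this holds.

A *cell* is a pair $(W,S)$ of a set of events and an equally large set of timeslots. To *fill* it is to map $W$ bijectively onto $S$, giving each event an available timeslot. We construct a timetable $\tau$ in three steps.

1. Fill the cells $(Z_{i,j},P_j)$.
2. For each guard $z$ and each $X_i$ in its segment, choose $Q_i\subseteq P_i$ of size $|Y_i|$ that contains $(\alpha(z)\cap P_i)\setminus\{\tau(z)\}$ and does not contain $\tau(z)$. This is possible because $\theta|P_i|\le|Y_i|<|P_i|$.
3. Fill the cells $(X_i,P_i)$ in the outer segments, and the cells $(Y_i,Q_i)$ and $(X_i\setminus Y_i,\,P_i\setminus Q_i)$ in the inner segments.

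Every cell has a size $m$ with $\varepsilon p/(4k)\le m\le d$, so $qm\ge250\ln d$. The first two steps use only the availabilities of the guards, so each cell is determined independently of the availabilities of its own events. Apply Proposition 6 with $J$ complete. There are $O(d^2)$ cells, so all can be filled with probability $1-O(d^{-2})$.

The resulting timetable is clash-free, and no event can move:

- An event in an inner clique $X_i$ has neighbors in all other timeslots, because $X_{i-r},\dots,X_{i+r}$ use all $k$ blocks.
- An event in an outer clique has neighbors in all other timeslots, namely in its own clique and among its guards.
- A guard has a neighbor in each of its other available timeslots, by the choice of the sets $Q_i$.

Thus $\tau$ is isolated in $\mathcal C(G,\alpha)$. The graph $G$ depends only on the sizes of the blocks. We can therefore apply the same argument to a second partition of $P$ with the same block sizes and a different set $P_0$. With probability $1-O(d^{-2})$ both constructions succeed, and the two isolated timetables differ on $X_0$.

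**Part 3.** Call an edge $uv$ *reciprocal* if $\tau(u)\in\alpha(v)$ and $\tau(v)\in\alpha(u)$. A Kempe-exchange on a component with more than one event swaps the timeslots at the ends of some edge, so it respects $\alpha$ only if that edge is reciprocal. It therefore suffices to carry out step 3 without creating a reciprocal edge.

Write $\ell=qp$, $m_0=\lceil250q^{-1}\ln d\rceil$ and $\lambda=2000\ln d$. Every cell has size at least $m_0$. Subdivide each cell of step 3 into smaller cells $(W,S)$ with $m_0\le|W|<2m_0$. Fix the sets $W$ in advance, and likewise the sets $S$ in the outer segments. Choose the remaining sets $S$ after step 2, without consulting the availabilities of band events. All events of a set $W$ have the same neighbors outside $W$. We call these the neighbors of $W$; there are at most $2p$ of them.

By the Chernoff bound and a union bound over $O(d^3)$ conditions, with probability $1-O(d^{-2})$ the following hold for all events $v$, all timeslots $a$ and all the smaller cells $(W,S)$:

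- **(a)** $|\alpha(v)|\le2\ell$.
- **(b)** The timeslot $a$ is available for at most $4\ell$ neighbors of $W$, and for at most $\lambda$ events of $W$.
- **(c)** $|\alpha(u)\cap S|\le\lambda$ for every neighbor $u$ of $W$, except possibly the guard to which the segment of $W$ is assigned.

For (c), note that $S$ is independent of $\alpha(u)$ for every neighbor $u$ other than the excepted guard.

We fill the smaller cells one at a time. Let $(W,S)$ be the next one, let $m=|W|$, and let $\Gamma$ be the set of neighbors of $W$ that already have a timeslot. No timeslot of $S$ is used on $\Gamma$. Any other timeslot is used at most twice on $\Gamma$, once in the band and once by a guard.

*Edges between $W$ and $\Gamma$.* Forbid a pair $(v,a)\in W\times S$ if some $u\in\Gamma$ has $\tau(u)\in\alpha(v)$ and $a\in\alpha(u)$. Let $J$ be the bipartite graph of the pairs that are not forbidden. Since $\tau(u)\notin S$ for $u\in\Gamma$, the graph $J$ is determined without revealing which pairs of $W\times S$ are available.

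For a given $v\in W$, at most $4\ell$ events $u\in\Gamma$ have $\tau(u)\in\alpha(v)$, by (a). By (a) and (c), $v$ then lies in at most $4\ell\lambda+2\ell$ forbidden pairs. By (b), a given $a\in S$ lies in at most $4\ell\lambda$ forbidden pairs. Since $\ell^2\le p/196$, both numbers are at most
$$6\ell\lambda=12000\,\ell\ln d\le\frac{250\,p\ln d}{4\ell}\le\frac m4.$$
So $J$ has minimum degree at least $3m/4$.

*Edges inside $W$.* Let $H$ be the bipartite graph of the available pairs in $W\times S$. A reciprocal edge inside $W$ would give a $4$-cycle of $H$ through two of the chosen pairs. We therefore discard all edges of $H$ that lie on $4$-cycles.

Suppose that some vertex loses more than $20$ edges. Then we can choose ten $4$-cycles through it, each containing an edge that lies in none of the earlier ones. These cycles are linearly independent in the cycle space. Their union is thus a connected graph with $t\le31$ vertices and at least $t+9$ edges. Since $qm=O(\ln d)$ and $q\le d^{-1/2}$, the expected number of such subgraphs of $H$ is
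$$O\Bigl(\sum_{t\le31}(2m)^tq^{t+9}\Bigr)=O\bigl((\ln d)^{31}q^9\bigr)=O(d^{-4}).$$

So, apart from a failure of (a)–(c), Proposition 6 shows that with probability $1-O(d^{-4})$ the graph $J\cap H$ has a perfect matching avoiding the discarded edges. This matching fills the cell and creates no reciprocal edge. There are $O(d^2)$ cells, so the whole construction succeeds with probability $1-O(d^{-2})$. A second partition of $P$ gives a second isolated node, as in part 2. ∎

## 5 Conclusions

Under independent random availability, logarithmically many available timeslots per event keep the clash-free timetables connected, provided that the total number of timeslots exceeds the maximum average degree by a factor $1+\varepsilon$. The degeneracy, which is the relevant parameter when all timeslots are available, cannot replace the maximum average degree in this statement. In terms of the degeneracy, the worst-case threshold is asymptotically $\min\{2,1/q\}\,d$ for moves, and $2d$ for Kempe-exchanges when $qp\le\sqrt d/14$.

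These results concern large instances and random requirements. They do not certify individual benchmark instances, and we have not optimized the constants or the dependence on $\varepsilon$. The main remaining question is the threshold for Kempe-exchanges when $qp$ is well above $\sqrt d$. Reciprocal edges become common in that range, so Kempe-exchanges may need fewer timeslots than moves. It would also be useful to know when the sum of the two loads in Corollary 2 can be replaced by their maximum.
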